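\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Removal of Neurons and a Short Proof of the\\ Equations of State for Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide neural network trained to equilibrium adapts its kernels to the data. Seroussi, Naveh and Ringel described this adaptation by equations of state, which they derived formally from a field theory. Here we obtain these equations from a Taylor expansion and a variance computation. Removing a few neurons changes each kernel by an amount of order $1/N$, where $N$ is the width, and the first-order change in the action is the mean-field action. This proves that neurons decouple with error $O(1/N)$. It also proves the equations of state, up to $O(N^{-1/2})$ and an explicit term measuring the variational Gaussian approximation on which they are built. That term cannot be omitted, and we bound it under a spectral condition. One argument treats fully connected and convolutional networks of any depth, on a fixed set of inputs, in the standard and mean-field scalings.
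\end{abstract}

\section{Introduction}

In the Gaussian process (GP) limit of a deep network, the kernel of each layer is determined by the layer below it and the labels play no part. Feature learning makes the kernels depend on the layers above as well. The main result of Seroussi, Naveh and Ringel \cite{SNR} is a closed description of this dependence. It asserts that the neurons of a wide network decouple, that each follows a mean-field action, and that the variational Gaussian approximation (VGA) of these actions obeys a system of \emph{equations of state} (EoS), Eq.~(4) of \cite{SNR}.

Their derivation introduces Fourier fields for every layer, discards a product of fluctuations, and computes the correlations of the new fields with source terms. The output layer needs a separate second-order Wick expansion. The result is not stated as a theorem, and its proof is posed as an open problem.

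We state it with error terms and prove it directly. We show that:
\begin{enumerate}
\item The mean-field action is the linear term in the cost of adding one neuron. Removing $k$ neurons proves decoupling, and removing two proves self-consistency. The labels count as one more neuron, so the output layer needs no separate calculation.
\item The EoS then follow from one differentiation. They have a solution for all widths and data.
\item The error of the VGA need not vanish at infinite width. It is small when correlations between inputs are weak, the kernel has eigenvalues far above its diagonal entries, and the feature learning strength is below an explicit threshold of order one.
\end{enumerate}
Our basic expansion holds for any number $n$ of samples and any widths, provided the kernels are invertible or regularized. The constants in the $1/N$ and $N^{-1/2}$ rates depend on $n$. We therefore do not prove accuracy when $n$ is comparable to the width, which \cite{SNR} supports by estimates and experiments. We treat bounded activations, including the error function for which the main result is stated, but not the ReLU extension sketched there.

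Several other derivations are known. Yang et al.\ \cite{Yang} arrive at a sum of layer-wise Kullback--Leibler divergences by variational inference in an infinite-width limit with replicated labels. We borrow this form of objective to prove existence. Fischer et al.\ \cite{Fischer} and Lauditi et al.\ \cite{Lauditi} find the non-Gaussian single-neuron law from a saddle point over kernels and conjugate kernels. On the mathematical side, large deviation principles for the kernels are proved in \cite{ABH,BDL}. The closest statement to our decoupling result is Lemma~D.1 of Vaintrob and H\"anni \cite{VH}. It identifies subsequential limits of the posterior by appeal to Varadhan's lemma, or to the Gibbs variational principle and a propagation-of-chaos theorem. Our proof needs no conjugate variables and no limit theorem, and it gives rates. Removing a variable is the idea of the cavity method \cite{MPV}. Deducing mean-field equations for a single sample from conditional laws follows Chatterjee's treatment of spin systems \cite{Chatterjee}. What we add is their application to the present action.

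\subsection{Problem Statement}

Consider an $L$-layer network with inputs $X\in\R^{n\times d}$ and labels $y\in\R^n$. Under the prior, the weights of layer $l$ are independent centered Gaussians with variance $\sigma_l^2$ divided by the fan-in. The equilibrium law of noisy gradient descent is the posterior obtained by observing $y=f+\text{noise}$, where $f\in\R^n$ is the output and the noise is $\mathcal N(0,\sigma^2I)$. We divide $y$ and the read-out weights by $\sigma$, so that from now on $\sigma=1$. We write $\gamma_K=\mathcal N(0,K)$, and $\pi(g)$ for the integral of $g$ under $\pi$.

A \emph{unit} is a neuron, or a channel in a convolutional layer. Layer $l<L$ has $N_l$ units $h^{(l)}_i\in\R^{m_l}$. In the first layer a unit is described by its weight vector. In later layers it is described by its pre-activations on all samples and pixels. The last layer has $N_L=1$ unit, the noisy output. Since linear combinations of Gaussian weights are Gaussian, the prior has the following form:
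\begin{equation}\label{eq:model}
\text{given the earlier layers, the } h^{(l)}_i \text{ are i.i.d.\ with law } \gamma_{\tilde Q_l},
\qquad
\tilde Q_{l+1}=\frac1{N_l}\sum_{i=1}^{N_l}\Phi_l(h^{(l)}_i).
\end{equation}
Here $\tilde Q_1=Q_1\succ0$ is deterministic and each $\Phi_l$ takes positive semidefinite values. The posterior is \eqref{eq:model} conditioned on $h^{(L)}_1=y$.

For a fully connected network (FCN) with activation $\phi$, we have $Q_1=\sigma_1^2I/d$ and $\Phi_l(h)=\sigma_{l+1}^2\phi(u)\phi(u)^\T$. The pre-activation vector $u$ is $Xh$ for $l=1$ and $h$ otherwise. For a convolutional network whose patch at position $j$ consists of the pixels $p(j,1),\dots,p(j,S)$,
\[
\Phi_l(h)_{\mu j,\nu j'}=\frac{\sigma_{l+1}^2}{S}\sum_{s=1}^S\phi(u_{\mu,p(j,s)})\,\phi(u_{\nu,p(j',s)}).
\]
Average pooling inserts a linear map after $\phi$. In every case the noise adds $I$ to $\Phi_{L-1}$.

We let $N\to\infty$ with $n$, $L$, $Q_1$ and $\Phi_1,\dots,\Phi_{L-2}$ fixed. The labels and $\Phi_{L-1}$ may depend on $N$. We make two assumptions, in which $b$ is an arbitrary constant.
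\begin{enumerate}
\item[(A)] For $l<L$, $N\le N_l\le bN$ and $\Phi_l\preceq bI$. Also $Q_1\preceq bI$, $\Phi_{L-1}\succeq I$ and $|y|^2\le bN$.
\item[(B)] For $l\le L-2$ and each $v\ne0$, $v^\T\Phi_l(h)v>0$ for Lebesgue-almost every $h$.
\end{enumerate}
For bounded $\phi$, (A) includes the standard scaling. It also includes the mean-field scaling, in which, before division by $\sigma$, the variance $\sigma_L^2$ is of order $1/N$ and $\sigma^2$ may be as small as order $1/N$. Since $b$ is arbitrary, feature learning is not assumed to be weak.

For $\phi=\mathrm{erf}$, (B) places no restriction on the data. Indeed, the units of layer $l+1$ are orthogonal to the common null space of the matrices $\Phi_l(h)$. Take its orthogonal complement as their state space, successively for $l=1,\dots,L-2$. For $v\neq0$ in this complement, $v^\T\Phi_lv$ is a nonzero real-analytic function, so it vanishes only on a null set. Inverses are then taken on these subspaces. The regularization used in \cite{SNR}, which adds a small multiple of $I$ to $\Phi_l$, also ensures (B).

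Let $\tilde K_l=N_l^{-1}\sum_ih^{(l)}_ih^{(l)\T}_i$, so that $\tilde K_L=yy^\T$. For large $N$ the $\tilde Q_l$ are almost surely invertible (see the proof of Lemma~\ref{lem:good}). Multiplying the Gaussian densities in \eqref{eq:model} shows that the hidden units have posterior density proportional to $e^{-\cS}$, with action
\begin{equation}\label{eq:action}
\cS=\sum_{l=1}^L\frac{N_l}2\Big[\Tr(\tilde Q_l^{-1}\tilde K_l)+\log\det\tilde Q_l\Big].
\end{equation}

\section{Results}

\subsection{Effective Description of the Trained Network}

The derivative of the $l$th bracket in \eqref{eq:action} with respect to $\tilde Q_l$ is
\[
\tilde A_l=\tilde Q_l^{-1}-\tilde Q_l^{-1}\tilde K_l\tilde Q_l^{-1}.
\]
The \emph{mean-field action} of a unit in layer $l<L$, and the corresponding law, are
\begin{equation}\label{eq:mf}
s_l(h)=\frac12h^\T\tilde Q_l^{-1}h+\frac{N_{l+1}}{2N_l}\Tr\big[\tilde A_{l+1}\Phi_l(h)\big],
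\qquad \pi_l(dh)\propto e^{-s_l(h)}\,dh.
\end{equation}
As in \cite{SNR}, the \emph{pre-kernel} $K_l$ is the covariance of a best Gaussian approximation to $\pi_l$:
\begin{equation}\label{eq:vga}
\varepsilon_l^2:=\KL(\gamma_{K_l}\|\pi_l)=\min_{K\succ0}\KL(\gamma_K\|\pi_l).
\end{equation}

Put $G_l(K)=\gamma_K(\Phi_l)$, $K_L=yy^\T$ and $Q_f=Q_L-I$. The EoS are
\begin{subequations}\label{eq:eos}
\begin{align}
K_l^{-1}&=Q_l^{-1}+\frac{N_{l+1}}{N_l}\,\nabla_K\Tr\big[A_{l+1}G_l(K)\big]\Big|_{K=K_l}&&(1\le l<L),\label{eq:a}\\
Q_{l+1}&=G_l(K_l)&&(1\le l<L),\label{eq:b}\\
K_l&=Q_l-Q_lA_lQ_l&&(1<l\le L),\label{eq:c}\\
\bar f&=Q_f(Q_f+I)^{-1}y.\label{eq:d}
\end{align}
\end{subequations}
This is the system of \cite[Supp.\ Mat.\ 1.4 and 2]{SNR}, where $K_1$ is called $\Sigma$. To recover Eq.~(4) of their main text, note that \eqref{eq:c} says $A_l=2\nabla_Q\KL(\gamma_{K_l}\|\gamma_Q)|_{Q=Q_l}$ for $l<L$. For $l=L$ it says $A_L=(Q_f+I)^{-1}-\delta\delta^\T$ with $\delta=y-\bar f$; their main text uses the opposite sign for $A_L$. For $\phi=\mathrm{erf}$, the Gaussian average $G_l$ gives their arcsine kernel.

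Given a set $J$ of hidden units, a hat denotes a quantity computed without them. Thus $\hat Q_l$ and $\hat K_l$ are obtained by deleting these units from the sums while keeping the denominators. The objects $\hat A_l$, $\hat s_l$, $\hat\pi_l$ and $\hat\cS$ are given by the formulas above with hats in place of tildes.

\begin{theorem}\label{thm}
Assume \textup{(A)} and \textup{(B)}, and fix $k\ge2$. There is a constant $C$ and, for all large $N$, an event $\cG$ of posterior probability at least $1-e^{-N}$ such that the following hold under the posterior.
\begin{enumerate}
\item[(i)] \emph{Decoupling.} Let $J$ be a set of at most $k$ hidden units, from any layers. On $\cG$, their conditional law given all other hidden units is within $C/N$ in total variation of $\hat\pi_J=\bigotimes_{(l,i)\in J}\hat\pi_l$.
\item[(ii)] \emph{Self-consistency.} For $l<L$ and every measurable $g$ with $|g(h)|\le1+|h|^2$,
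\[
\E\Big[\Big(\frac1{N_l}\sum_ig(h^{(l)}_i)-\pi_l(g)\Big)^2\one_{\cG}\Big]\le\frac CN .
\]
\item[(iii)] \emph{Equations of state.} The minimum in \eqref{eq:vga} is attained. Take any minimizers $K_l$, and set $Q_l=\tilde Q_l$ and $A_l=\tilde A_l$. Then \eqref{eq:a} holds exactly, and so does \eqref{eq:c} for $l=L$. Given the hidden units, $f$ has exactly the GP posterior with kernel $Q_f$, whose mean is \eqref{eq:d}. The remaining equations hold in the following sense: for $l<L$ and all vectors $v$ of length one,
\begin{equation}\label{eq:error}
\begin{aligned}
\big|v^\T\big(Q_{l+1}-G_l(K_l)\big)v\big|&\le\varepsilon_l\,\|v^\T\Phi_lv\|_l+r,\\
\big|v^\T\big(Q_l-Q_lA_lQ_l-K_l\big)v\big|&\le\varepsilon_l\,\|(v\cdot h)^2\|_l+r.
\end{aligned}
\end{equation}
Here $\|g\|_l=\|g\|_{L^2(\pi_l)}+\|g\|_{L^2(\gamma_{K_l})}$, and $\E[r^2\one_{\cG}]\le C/N$.
\end{enumerate}
\end{theorem}

The two errors in \eqref{eq:error} correspond to the two approximations of \cite{SNR}. Mean-field decoupling contributes $r$. The VGA contributes a relative error $\varepsilon_l$, with no constant that depends on the dimensions.

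The kernels in Theorem~\ref{thm} belong to one trained network, whereas \cite{SNR} averages them over the posterior. This spares us any assumption that the self-consistent solution is unique. Suppose that $\Phi_{L-1}$ is fixed, that $N_l/N$ and $y/\sqrt N$ converge, and that the limiting relations $\tilde K_l=\pi_l(hh^\T)$, $\tilde Q_{l+1}=\pi_l(\Phi_l)$ have only one solution. Then the kernels converge to it in probability, by (ii) and because on $\cG$ they stay in a compact set on which these relations are continuous.

\subsection{Existence of Solutions and Accuracy of the Gaussian Approximation}

The discussion in \cite{SNR} asks whether solutions exist.

\begin{proposition}\label{prop:exist}
Under \textup{(B)}, with bounded $\Phi_l$ and $\Phi_{L-1}\succeq I$, the system \eqref{eq:eos} has an exact solution with $K_1,\dots,K_{L-1}\succ0$, for all widths and labels.
\end{proposition}

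The term $\varepsilon_l$ in \eqref{eq:error} cannot be removed. For an erf network with one input and one hidden layer, \eqref{eq:b} fails even as $N\to\infty$ (Supp.\ Mat.~\ref{sec:counter}). This agrees with the non-Gaussian densities found in \cite{Yang,Lauditi}. It is argued in \cite{SNR} that the VGA becomes accurate in high dimension. The next proposition is a precise version of that claim. It is not used in the proof of Theorem~\ref{thm}.

For the architectures above, $\pi_l$ has the form
\begin{equation}\label{eq:tilt}
\pi\propto e^{-V}\gamma_Q,\qquad V=\tfrac12\phi(u)^\T B\,\phi(u),
\end{equation}
with $B$ symmetric and $u$ linear in $h$. For an FCN, $B=\sigma_{l+1}^2(N_{l+1}/N_l)\tilde A_{l+1}$. Let $\Gamma\neq0$ be the covariance of $u$ under $\gamma_Q$ and let $\lambda$ be its largest eigenvalue. Let $\theta$ be the largest absolute correlation between two distinct nonconstant coordinates of $u$. We write $\|B\|_*$ for the trace norm.

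\begin{proposition}\label{prop:gauss}
Let $\phi$ be odd and $\kappa$-Lipschitz, and suppose $\beta:=\kappa^2\lambda\|B\|_*\le\beta_0<1$. Then
\[
\inf_{K\succ0}\KL(\gamma_K\|\pi)\le C_0\,\zeta^{c_0},\qquad \zeta=\theta+\frac{\max_\mu\Gamma_{\mu\mu}}{\lambda},
\]
where $C_0,c_0>0$ depend only on $\beta_0$.
\end{proposition}

For nearly orthogonal inputs of equal length, the first layer of an FCN has $\zeta\le\theta+d/n$, since $\Gamma$ has rank at most $d$. This is small when $n\gg d$. In the last hidden layer, $\beta=\kappa^2\sigma_L^2\lambda|\delta|^2/N_{L-1}+O(1/N)$. When $\delta$ lies along the top eigenvectors of $\Gamma$, this is the feature learning scale $\chi$ of \cite{SNR} times $\kappa^2\sigma_L^2$. The bound tends to zero with $\zeta$ while $\beta$ stays of order one.

\section{Discussion}

The matrices $A_l$, which arise in \cite{SNR} as correlations of auxiliary fields, are derivatives of a Gaussian log-likelihood. The separation of scales has an equally direct explanation. One unit moves the next kernel by $O(1/N)$, and the part of the action that depends on this kernel is $O(N)$. The linear response is therefore of order one and is kept in full, while the quadratic response is $O(1/N)$.

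The main open problem is uniformity in $n$. Lemma~\ref{lem:remove} below indicates what has to be controlled, namely the relative change $\rho_l$ of a kernel when a unit is removed. For the read-out of an FCN, $\rho_L$ equals $\sigma_L^2\phi^\T\hat Q_L^{-1}\phi/N_{L-1}$ up to $O(1/N)$. With $\tilde Q_L$ in place of $\hat Q_L$, the average of this expression over the units is $\Tr[(Q_f+I)^{-1}Q_f]/N_{L-1}$. The same factor is found in \cite[Supp.\ Mat.\ 1.6]{SNR} by second-order perturbation theory.

\section{Methods}

Constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $k$, $b$ and the objects held fixed in the problem statement.

\subsection{Removing Units from the Action}

Let $P_l=\tilde Q_l-\hat Q_l\succeq0$ be the contribution of the removed units of layer $l-1$, with $P_1=0$.

\begin{lemma}\label{lem:remove}
Suppose that every $\hat Q_l$ is positive definite, and let $\rho_l$ be the largest eigenvalue of $Y_l=\hat Q_l^{-1/2}P_l\hat Q_l^{-1/2}$. Then
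\[
\cS=\hat\cS+\sum_{(l,i)\in J}\hat s_l(h^{(l)}_i)+R,
\]
where
\[
|R|\le\sum_{l=2}^L\frac{\rho_l}2\Big(\sum_{i:(l,i)\in J}h_i^{(l)\T}\hat Q_l^{-1}h^{(l)}_i+N_l\Tr\big[(\hat Q_l^{-1}\hat K_l\hat Q_l^{-1}+\hat Q_l^{-1})P_l\big]\Big).
\]
\end{lemma}

\begin{proof}
Twice the $l$th term of \eqref{eq:action} is
\[
\sum_{i:(l,i)\in J}h_i^{(l)\T}(\hat Q_l+P_l)^{-1}h^{(l)}_i+N_l\Tr\big[(\hat Q_l+P_l)^{-1}\hat K_l\big]+N_l\log\det(\hat Q_l+P_l).
\]
Write $\hat Q_l+P_l=\hat Q_l^{1/2}(I+Y_l)\hat Q_l^{1/2}$. Each eigenvalue $x\in[0,\rho_l]$ of $Y_l$ satisfies
\[
\Big|\frac1{1+x}-1\Big|\le\rho_l,\qquad \Big|\frac1{1+x}-1+x\Big|\le\rho_lx,\qquad|\log(1+x)-x|\le\rho_lx .
\]
Apply these three bounds to the three terms in turn. Up to the stated error, the result is twice the $l$th term of $\hat\cS$ plus
\[
\sum_{i:(l,i)\in J}h_i^{(l)\T}\hat Q_l^{-1}h^{(l)}_i+N_l\Tr(\hat A_lP_l).
\]
Now insert $P_l=N_{l-1}^{-1}\sum_{i:(l-1,i)\in J}\Phi_{l-1}(h^{(l-1)}_i)$ and sum over $l$.
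\end{proof}

To use this expansion we need the kernels to stay nondegenerate. For a constant $c>0$, let
\[
\cG_J=\big\{\hat Q_l\succeq cI\text{ and }N_l\Tr\hat K_l\le N/c\text{ for all }l\le L\big\},\qquad\cG=\bigcap_{|J|\le k}\cG_J .
\]
The event $\cG_J$ does not depend on the units in $J$.

\begin{lemma}\label{lem:good}
For $c$ small enough and $N$ large, $\cG$ has posterior probability at least $1-e^{-N}$.
\end{lemma}

\begin{proof}
By (A), the likelihood $(\det\tilde Q_L)^{-1/2}\exp(-y^\T\tilde Q_L^{-1}y/2)$ lies between $b^{-n/2}e^{-bN/2}$ and $1$. So the posterior is at most $b^{n/2}e^{bN/2}$ times the prior. It suffices to show that, for any given $M$, we can choose $c$ so that $\cG$ fails with \emph{prior} probability $O(e^{-MN})$.

The conditions for $l=L$ follow from (A). For $l<L$, $N_l\Tr\hat K_l$ is at most $b$ times a chi-squared variable with $m_lN_l$ degrees of freedom, the same for all $J$. This variable exceeds $tN$ with probability at most $2^{m_lN_l/2}e^{-tN/4}$, which is below $e^{-MN}$ for large $t$.

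We prove the lower bounds by induction on $l$, starting from $\hat Q_1=Q_1$. Let $l\le L-2$, condition on the layers before $l$, and suppose $c'I\preceq\tilde Q_l\preceq bI$. Group the units of layer $l$ into $T=\lfloor N_l/m_{l+1}\rfloor$ disjoint blocks of size $m_{l+1}$. The sum of $\Phi_l$ over a block is almost surely positive definite: as long as a partial sum has a null vector, (B) shows that the next term shrinks the null space.

Call a block bad if its sum has an eigenvalue below $a$. The density of $\gamma_{\tilde Q_l}$ is at most $(b/c')^{m_l/2}$ times that of $\gamma_{bI}$. Hence a block is bad with probability at most some $p(a)$, independent of $\tilde Q_l$, which tends to $0$ with $a$. The blocks are independent, so half or more are bad with probability at most $2^Tp(a)^{T/2}$. For small $a$ this is below $e^{-MN}$. Otherwise $\hat Q_{l+1}\succeq(T/2-k)aN_l^{-1}I$ for all $|J|\le k$, including $J=\emptyset$, which completes the induction.
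\end{proof}

\subsection{From the Mean-Field Action to the Equations of State}

\subsubsection{Decoupling: Proof of Theorem~\ref{thm}(i)}

Let $h_J$ collect the units in $J$, and fix the other units so that $\cG_J$ holds. Then $P_l$ and $\rho_l$ are $O(1/N)$ uniformly in $h_J$, and $N_l(1+\Tr\hat K_l)=O(N)$. By Lemma~\ref{lem:remove}, the conditional law of $h_J$ is proportional to $e^{-R}\hat\pi_J$, with
\[
|R|\le C(1+|h_J|^2)/N .
\]
The second term of $\hat s_l$ is $O(1)$ and $cI\preceq\hat Q_l\preceq bI$. So $\hat\pi_J$ has density at most $Ce^{-|h_J|^2/(2b)}$. Since $|e^{-R}-1|\le|R|e^{|R|}$, for large $N$ we get
\[
\int(1+|h_J|^2)^4\,|e^{-R}-1|\,d\hat\pi_J=O(1/N).
\]
After normalizing, this gives
\begin{equation}\label{eq:cond}
\E[F(h_J)\mid\text{other units}]=\hat\pi_J(F)+O(1/N)\quad\text{on }\cG_J,
\qquad\text{whenever }|F|\le(1+|h_J|^2)^4 .
\end{equation}
Here $F$ may depend on the other units. Taking $|F|\le1$ proves (i).\qed

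\subsubsection{Self-Consistency: Proof of Theorem~\ref{thm}(ii)}

Put $\xi_i=g(h^{(l)}_i)-\pi_l(g)$. The posterior, $\pi_l$ and $\cG$ are invariant under permutations of the units in layer $l$. So the expectation in (ii) equals
\begin{equation}\label{eq:var}
N_l^{-1}\,\E[\xi_1^2\one_{\cG}]+(1-N_l^{-1})\,\E[\xi_1\xi_2\one_{\cG}].
\end{equation}
Remove $J=\{(l,1),(l,2)\}$ and put $\hat\xi_i=g(h^{(l)}_i)-\hat\pi_l(g)$. Under $\hat\pi_J$, the variables $\hat\xi_1,\hat\xi_2$ are independent and centered, with bounded moments. Hence \eqref{eq:cond} gives
\[
\E[\hat\xi_1\hat\xi_2\one_{\cG_J}]=O(1/N),\qquad \E[(\hat\xi_1^2+\hat\xi_2^2+\hat\xi_1^2\hat\xi_2^2)\one_{\cG_J}]=O(1).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:good}, replacing $\cG_J$ by its subset $\cG$ changes the first expectation by $O(e^{-N/2})$.

The removal leaves $\tilde Q_l$ and $\tilde K_{l+1}$ unchanged and moves $\tilde Q_{l+1}$ by $O(1/N)$. On $\cG$ we have $N_{l+1}(1+\Tr\tilde K_{l+1})/N_l=O(1)$, so $\sup_h|s_l-\hat s_l|=O(1/N)$ and therefore $\xi_i=\hat\xi_i+O(1/N)$. Both terms of \eqref{eq:var} are thus $O(1/N)$.\qed

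\subsubsection{The Gaussian Step: Proof of Theorem~\ref{thm}(iii)}

The first computation is the usual one for the VGA, as in \cite{OA,SNR}. By \eqref{eq:mf},
\[
2\KL(\gamma_K\|\pi_l)=\Tr(\tilde Q_l^{-1}K)-\log\det K+\frac{N_{l+1}}{N_l}\Tr\big[\tilde A_{l+1}G_l(K)\big]+\text{const}.
\]
The map $G_l$ is bounded and smooth on $K\succ0$, being the Gaussian integral of a bounded function. The sum of the first two terms tends to $+\infty$ when an eigenvalue of $K$ tends to $0$ or $\infty$. So a minimizer exists, and the vanishing of the gradient there is \eqref{eq:a}.

By definition $\tilde Q_l-\tilde Q_l\tilde A_l\tilde Q_l=\tilde K_l$, which for $l=L$ is \eqref{eq:c}. Given the hidden units, $f$ has prior $\gamma_{Q_f}$ and is observed with standard Gaussian noise. This gives the GP posterior and \eqref{eq:d}.

It remains to prove \eqref{eq:error}. Let $p$ and $q$ be the densities of $\pi_l$ and $\gamma_{K_l}$. By Jensen's inequality,
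\[
\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}\le-2\log\int\sqrt{pq}\le\varepsilon_l^2 .
\]
Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and using Cauchy--Schwarz gives $|\pi_l(g)-\gamma_{K_l}(g)|\le\varepsilon_l\|g\|_l$. Apply this to $g=v^\T\Phi_lv$ and to $g=(v\cdot h)^2$. We obtain \eqref{eq:error} with
\[
r=\sum_{l<L}\Big(\|\tilde Q_{l+1}-\pi_l(\Phi_l)\|_{\rm op}+\|\tilde K_l-\pi_l(hh^\T)\|_{\rm op}\Big).
\]
Part (ii), applied to each matrix entry, shows that $\E[r^2\one_{\cG}]\le C/N$.\qed

\subsection{Solutions as Minima: Proof of Proposition~\ref{prop:exist}}

Regard $Q_{l+1}=G_l(K_l)$ as a function of $K_l\succ0$. It is continuous and positive definite, by (B) and $\Phi_{L-1}\succeq I$. Following the form of the objective in \cite{Yang}, set
\[
\mathcal F(K_1,\dots,K_{L-1})=\sum_{l<L}N_l\,\KL(\gamma_{K_l}\|\gamma_{Q_l})+\tfrac12y^\T Q_L^{-1}y+\tfrac12\log\det Q_L .
\]
Every term is nonnegative. On a sublevel set, the first term confines $K_1$ to a compact set of positive definite matrices. The same then holds for $Q_2$, hence for $K_2$, and so on. Thus $\mathcal F$ attains its minimum. Define $A_l$ and $\bar f$ by \eqref{eq:c} and \eqref{eq:d}. At the minimum,
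\[
0=2\nabla_{K_l}\mathcal F=N_l(Q_l^{-1}-K_l^{-1})+N_{l+1}\nabla_K\Tr\big[A_{l+1}G_l(K)\big]\Big|_{K=K_l},
\]
which is \eqref{eq:a}.\qed

\appendix
\section*{Supplementary Information}

\section{Necessity of the Gaussian Error Term}\label{sec:counter}

Take $L=2$, $n=d=1$, $X=1$, $\sigma_1=\sigma_2=1$, $\phi=\mathrm{erf}$, $N_1=N$ and $y^2=\tau N$. Then $\Phi_1=1+\phi^2$ and $\tilde Q_2\in[1,2]$. So $\pi_1\propto e^{t\phi^2/2}\gamma_1$, where
\[
t=-\tilde A_2/N\in[\tau/4-1/N,\ \tau].
\]
Let $\tau>0$ be small and $N$ large. Comparison with $K=1$ in \eqref{eq:vga} gives $\KL(\gamma_{K_1}\|\gamma_1)\le t/2$, so $K_1$ is near $1$. Equation \eqref{eq:a} reads $1/K_1=1-tG_1'(K_1)$, whence $K_1=1+tG_1'(1)+O(t^2)$. With moments taken under $\gamma_1$, we have $G_1'(1)=\frac12\operatorname{Cov}(\phi^2,h^2)$. Expanding in $t$ gives
\[
\pi_1(\Phi_1)-G_1(K_1)=\frac t4\Big[2\operatorname{Var}(\phi^2)-\operatorname{Cov}(\phi^2,h^2)^2\Big]+O(t^2).
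\]
The bracket is strictly positive by Cauchy--Schwarz, because $\operatorname{Var}(h^2)=2$ and $\phi^2$ is not an affine function of $h^2$. By Theorem~\ref{thm}(ii), for small fixed $\tau$ the difference $\tilde Q_2-G_1(K_1)$ stays bounded away from zero in probability as $N\to\infty$. Since $\pi_1(h^2)=K_1+O(t^2)$, the same holds with the empirical second moment $\tilde K_1$ in place of $K_1$.

\section{Accuracy of the Gaussian Approximation: Proof of Proposition~\ref{prop:gauss}}

We replace $\phi$ by its linear part, a familiar device for high-dimensional kernel matrices \cite{EK}. We use two standard Gaussian facts.
\begin{itemize}
\item If $z,z'$ are jointly Gaussian, each standard, with correlation $\varrho$, then the orthonormal Hermite polynomials satisfy $\E H_j(z)H_{j'}(z')=\delta_{jj'}\varrho^j$.
\item If $Z$ is a centered $a$-Lipschitz function of a standard Gaussian vector, then $\E e^{sZ}\le e^{s^2a^2/2}$ for all real $s$ \cite[Theorem~5.5]{BLM}. In particular $\E Z^2\le a^2$. Averaging over a Gaussian $s$ gives $\E e^{tZ^2/2}\le(1-ta^2)^{-1/2}$ for $0\le t<a^{-2}$.
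\end{itemize}
In this section $\E$ refers to $\gamma_Q$, and $C$ depends only on $\beta_0$, which we may take positive. Coordinates of $u$ with zero variance contribute nothing to \eqref{eq:tilt} and are dropped.

\paragraph{The nonlinear part has small covariance.}
Let $D$ be diagonal with $D_{\mu\mu}=\E[u_\mu\phi(u_\mu)]/\Gamma_{\mu\mu}$, so that $|D_{\mu\mu}|\le\kappa$. Put $\psi=\phi(u)-Du$ and $w_\mu=\sqrt{\Gamma_{\mu\mu}}$. Since $\phi$ is odd, $\psi_\mu$ has only Hermite components of degree at least three, and $\E\psi_\mu^2\le\kappa^2w_\mu^2$. For $\mu\ne\nu$ the first fact gives
\[
|\E\psi_\mu\psi_\nu|\le\kappa^2w_\mu w_\nu\Big|\frac{\Gamma_{\mu\nu}}{w_\mu w_\nu}\Big|^3\le\kappa^2\theta\,\frac{\Gamma_{\mu\nu}^2}{w_\mu w_\nu}.
\]
As $\sum_\nu\Gamma_{\mu\nu}^2\le\lambda w_\mu^2$, we get $\sum_\nu|\E\psi_\mu\psi_\nu|\,w_\nu\le\kappa^2\lambda\zeta\,w_\mu$. Weighted row sums bound the spectral radius, so $\E\psi\psi^\T\preceq\kappa^2\lambda\zeta I$.

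\paragraph{The action is nearly quadratic.}
Put $V_0=\frac12(Du)^\T B(Du)$ and $W=V-V_0$. Diagonalize $B=\sum_jb_jv_jv_j^\T$. Then
\[
W=\frac12\sum_jb_j\,(v_j\cdot\psi)\,\big(v_j\cdot\phi(u)+v_j\cdot Du\big).
\]
The second fact applies to $v_j\cdot\phi(u)$ and to $v_j\cdot Du$, with $a=\kappa\sqrt\lambda$. Cauchy--Schwarz therefore gives $\E|W|\le\beta\sqrt\zeta$. Fix $p\in(1,1/\beta_0)$. We may assume $B\neq0$, and convexity of the exponential with the weights $|b_j|/\|B\|_*$ gives
\[
\E e^{p|V|},\ \E e^{p|V_0|}\le(1-p\beta_0)^{-1/2}.
\]
Consequently $\pi_0\propto e^{-V_0}\gamma_Q$ is a centered Gaussian probability measure, and each moment of $W$ is bounded. The normalizers $\E e^{-V}$ and $\E e^{-V_0}$ are at least $e^{-\beta/2}$ by Jensen's inequality. So the densities of $\pi$ and $\pi_0$ with respect to $\gamma_Q$ have $L^p$ norm at most $C$.

\paragraph{Conclusion.}
Let $q=p/(p-1)$. Then $\E|W|^q\le(\E|W|\;\E|W|^{2q-1})^{1/2}\le C\zeta^{1/4}$. Since $\log(d\pi_0/d\pi)=W+\text{const}$, H\"older's inequality gives
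\[
\KL(\pi_0\|\pi)\le\KL(\pi_0\|\pi)+\KL(\pi\|\pi_0)=\pi_0(W)-\pi(W)\le C\zeta^{1/(4q)}.
\]
This proves the proposition with $c_0=1/(4q)$.\qed

\end{document}
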